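\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\TPT}{\R^n/\R\ones}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\tfw}{\mathrm{TFW}}
\newcommand{\tconv}{\mathrm{tconv}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}

\title{Tropical Fermat--Weber Hulls under Mixed Biases\\ and their Phase Transition}
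\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Fermat--Weber hull} of a sample is the set of points that some nonzero choice of non-negative weights makes optimal. We study it for $m$ sites in $\TPT$, each measured by a tropical one-infinity pseudonorm with its own bias, and ask how it depends on the biases. For all biases in $[0,1]$, we characterize the hull by the signs of the cycles in a digraph labelled with the log-odds of the biases. For biases in $(0,1)$, we show that the distinct hull operators correspond, in reversed order, to the faces of a truncated resonance arrangement. Finally, we take $m\sim cn$ i.i.d.\ sites with exchangeable, distinct coordinates, and independent biases from a fixed law on $(0,1)$. We compute the limiting probability that the hull contains the origin for all $c$ except at most one critical value. If the biases fall on both sides of $1/2$, the limit jumps at that value.
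\end{abstract}

\noindent\textbf{Keywords:} Inverse location problem, Tropical convexity, Generalized flow, Resonance arrangement, Random digraph

\section{Introduction}

Given sites $v_1,\dots,v_m$, distance functions $d_1,\dots,d_m$ and weights $w_i\geq0$, the Fermat--Weber problem asks for a minimizer of $\sum_iw_id_i(x,v_i)$. The inverse problem starts from a point $x$ and asks for nonzero weights that make it a minimizer. We call the set of points for which this is possible the \emph{Fermat--Weber hull} of the sites. For the Euclidean distance it is the convex hull. For general gauges it is studied in multicriteria location theory, where one has optimality conditions in terms of subdifferentials \cite{DurierMichelot,Durier} and geometric descriptions in the plane \cite{RCP}.

Tropical Fermat--Weber problems were studied by Lin and Yoshida \cite{LinYoshida} for the tropical metric, and by Com\u{a}neci and Joswig \cite{ComaneciJoswig} for an asymmetric distance. For the asymmetric distance, Cox and Curiel \cite{CoxCuriel} proved that the hull is the tropical convex hull, and that each of its covector cells is the Fermat--Weber set for some positive weights. Com\u{a}neci \cite{Comaneci} gave a large class of location problems whose optima lie in a tropical convex hull.

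The distances introduced in \cite{Polytropes} interpolate between these cases through a \emph{bias} $\lambda\in[0,1]$, with $\lambda=1/2$ symmetric. Sabol and Yoshida \cite{SabolYoshida} pose the inverse problem when each site has its own bias, and write it as a linear program. They show by examples that neither tropical convex hulls, nor pairwise geodesics, nor bounded cells describe its feasible points.

We ask how the hull changes with the biases, and how many different notions of hull arise in this way. The answer is governed by the log-odds $\theta_i=\log(\lambda_i/(1-\lambda_i))$. In Section~\ref{sec:criterion} we characterize, for all biases in $[0,1]$, the points of the hull, the points attained by positive weights, and the cells that are Fermat--Weber sets for positive weights. This extends the theorem of Cox and Curiel from one corner of the cube of biases to the whole cube. In Section~\ref{sec:resonance} we prove that, for biases in $(0,1)$, the hull operator determines and is determined by the signs of the sums $\sum_{i\in I}\theta_i$ with $2\leq\#I\leq n-1$.

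Section~\ref{sec:random} gives a tropical counterpart of Wendel's theorem \cite{Wendel}, by which about $2d$ i.i.d.\ points with a centrally symmetric density in $\R^d$ are needed to capture the origin in their convex hull. For i.i.d.\ sites with exchangeable, distinct coordinates, a tropical convex hull needs about $n\log n$ of them. With independent biases from a fixed law on $(0,1)$ that charges both sides of $1/2$, we find that linearly many suffice. The critical ratio $m/n$ is $1/\inf_s\Ex\,\e^{s\theta}$, and we compute the limiting probability below it exactly.

\section{Preliminaries}

We keep the notation of \cite{SabolYoshida}. Thus $[n]=\{1,\dots,n\}$, the vector $\ones_K$ is the indicator of $K\subseteq[n]$, and $\ones_k$ is a standard basis vector. We assume $n\geq2$ and set $H_0=\{x\in\R^n:\sum_jx_j=0\}$. Digraphs may have loops and parallel arcs. Paths and cycles are directed and simple, a loop counts as a cycle, and every node reaches itself.

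\subsection{The Tropical Fermat--Weber Problem}

\begin{definition}[Generalized Tropical Distance, \cite{Polytropes,SabolYoshida}]
For $x,v\in\TPT$ and $\lambda\in[0,1]$, let
\begin{equation}\label{eq:distance}
\dtr^\lambda(x,v)=\lambda n\max_j(x_j-v_j)-(1-\lambda)n\min_j(x_j-v_j)+(1-2\lambda)\sum_j(x_j-v_j).
\end{equation}
\end{definition}

For a sample $V=(v_1,\dots,v_m)$ in $\TPT$, biases $\Lambda\in[0,1]^m$ and weights $w\in\R^m_{\geq0}$, write $\tfw(V,\Lambda,w)^*$ for the set of minimizers of $\sum_iw_i\dtr^{\lambda_i}(x,v_i)$.

\begin{definition}[Fermat--Weber Hull]
The \emph{Fermat--Weber hull} of $V$ is
\[
\Hull(V,\Lambda)=\bigcup_{w\in\R^m_{\geq0}\setminus\{\zeros\}}\tfw(V,\Lambda,w)^*.
\]
The map $V\mapsto\Hull(V,\Lambda)$ on $(\TPT)^m$ is the \emph{hull operator} of $\Lambda$.
\end{definition}

Let $V_{ij}$ be the $j$-th coordinate of $v_i$. The tropical sectors at $v_i$ that contain $x$ are indexed by
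\[
N_i(x)=\argmax_j(x_j-V_{ij}),\qquad M_i(x)=\argmin_j(x_j-V_{ij}).
\]
The min-plus convex hull $\tconv_{\min}(V)$ consists of the coordinatewise minima $\min_i(v_i+c_i\ones)$ with $c_i\in\R$. By \cite[Proposition 5.37]{Joswig},
\begin{equation}\label{eq:tconv}
x\in\tconv_{\min}(V)\iff\bigcup_iN_i(x)=[n].
\end{equation}
The same holds for the max-plus convex hull $\tconv_{\max}(V)$ and the sets $M_i(x)$.

\subsection{Sector Graphs and Balanced Flows}

Put $\theta_i=\log(\lambda_i/(1-\lambda_i))\in[-\infty,\infty]$.

\begin{definition}[Sector Graph]
The \emph{sector graph} $G(x)$ has node set $[n]$. Its arc set is the disjoint union of the following nonempty sets $E_1,\dots,E_m$.
\begin{itemize}
\item If $0<\lambda_i<1$, then $E_i$ has an arc $j\to k$ for each $j\in N_i(x)$ and $k\in M_i(x)$.
\item If $\lambda_i=1$, then $E_i$ has a loop at each $j\in N_i(x)$.
\item If $\lambda_i=0$, then $E_i$ has a loop at each $k\in M_i(x)$.
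\end{itemize}
An arc $e\in E_i$ from $j$ to $k$ has bias $\lambda_e=\lambda_i$, \emph{value} $\theta_e=\theta_i$, and vector
\[
a_e=\lambda_e\ones_j-(1-\lambda_e)\ones_k.
\]
The value of a path or cycle is the sum of the values of its arcs. Cycles are called \emph{positive}, \emph{zero} or \emph{negative} accordingly.
\end{definition}

Only loops can have infinite value, so these sums are defined. The set $\mathcal{C}(x)=\{y:G(y)\supseteq G(x)\}$ is the cell of the decomposition $\mathscr{C}(V,\Lambda)$ of \cite{SabolYoshida} that has $x$ in its relative interior.

A vector $\rho\geq0$ indexed by arcs is a \emph{balanced flow} if
\begin{equation}\label{eq:balance}
\sum_e\rho_ea_e=\tau\ones\qquad\text{for some }\tau\in\R.
\end{equation}
Its weights are $w(\rho)_i=\sum_{e\in E_i}\rho_e$. The next lemma restates the linear programming duality of \cite{Polytropes,SabolYoshida} in these terms.

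\begin{lemma}\label{lem:duality}
We have $x\in\tfw(V,\Lambda,w)^*$ if and only if $w=w(\rho)$ for a balanced flow $\rho$ on $G(x)$. Moreover, $\mathcal{C}(x)=\tfw(V,\Lambda,w)^*$ for some $w\in\R^m_{>0}$ if and only if some balanced flow on $G(x)$ is positive on every arc.
\end{lemma}

\begin{proof}
Choose all representatives in $H_0$. The \emph{candidate arcs} of site $i$ are all pairs $j\to k$ if $0<\lambda_i<1$, and all loops otherwise. By \eqref{eq:distance}, $\dtr^{\lambda_i}(y,v_i)/n$ is the maximum of $\langle a_e,y-v_i\rangle$ over these arcs. The maximum is attained exactly by those that belong to $G(y)$.

The location problem is therefore the linear program of minimizing $\sum_iw_it_i$ subject to $y\in H_0$ and $t_i\geq\langle a_e,y-v_i\rangle$. Its dual feasible solutions are the balanced flows on candidate arcs with $w(\rho)=w$. Complementary slackness gives the first claim. It also shows that, for a balanced flow $\rho$ on $G(x)$, the optimal points for $w(\rho)$ are the $y$ for which $G(y)$ contains the support of $\rho$. This gives the ``if'' part of the second claim.

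Conversely, suppose that $w$ is positive and the optimal set is $\mathcal{C}(x)$. Then the constraint of each arc of $G(x)$ is tight at every primal optimum. By strict complementarity \cite[Section 7.9]{Schrijver}, some dual optimum is positive on all these arcs. It vanishes on the other candidates because $x$ is optimal.
\end{proof}

\section{A Cycle Criterion for Inverse Feasibility}\label{sec:criterion}

Two sites in the plane already show that the numerical values of the biases matter.

\begin{example}\label{ex:two}
Let $v_1=(-1,1,-1)$, $v_2=(1,-1,0)$ and $\Lambda\in(0,1)^2$. In $G(\zeros)$ we have $E_1=\{1\to2,\ 3\to2\}$ and $E_2=\{2\to1\}$. For $\Lambda=(\frac12,\frac12)$, a unit flow around the cycle $1\to2\to1$ is balanced, so $\zeros$ is in the hull. For $\Lambda=(\frac13,\frac13)$ and small $t\geq0$, the distances from $t(1,1,-2)$ to the sites are $\frac{10}3-t$ and $3-t$. Both decrease, so $\zeros$ is not in the hull. Corollary~\ref{cor:criterion} below shows that $\zeros\in\Hull(V,\Lambda)$ exactly when $\lambda_1+\lambda_2\geq1$.
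\end{example}

At the end of \cite[Section 4.1]{SabolYoshida} it is asserted that feasibility is unaffected by changes of bias that preserve $\mathscr{C}(V,\Lambda)$. Example~\ref{ex:two} shows that this is not so.

Fix $x$. Let $A$ be the set of nodes of $G(x)$ that reach a positive cycle, and let $B$ be the set of nodes reached from a negative cycle. We call $G(x)$ \emph{covered} if $A=[n]$ or $B=[n]$. An arc $j\to k$ is \emph{live} if it lies on a zero cycle, or if $j\in B$ and $k\in A$.

\begin{theorem}\label{thm:criterion}
Let $\Lambda\in[0,1]^m$. An arc of $G(x)$ belongs to the support of some balanced flow if and only if $G(x)$ is covered or the arc is live. Consequently:
\begin{enumerate}
\item[(i)] $x\in\Hull(V,\Lambda)$ if and only if $G(x)$ is covered or has a live arc;
\item[(ii)] $x$ is optimal for some positive weights if and only if $G(x)$ is covered or every $E_i$ contains a live arc;
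\item[(iii)] $\mathcal{C}(x)$ is the Fermat--Weber set for some positive weights if and only if $G(x)$ is covered or every arc is live.
\end{enumerate}
\end{theorem}

\begin{proof}
Sums of balanced flows are balanced, so (i)--(iii) follow from the first statement and Lemma~\ref{lem:duality}.

\emph{Sufficiency.} Let $\mathcal{K}$ be the cone generated by the vectors $a_e$. If $e\colon j\to k$ has finite value, then $a_e/\lambda_e=\ones_j-\e^{-\theta_e}\ones_k$. By telescoping, a path or cycle $P$ from $j$ to $k$ with finite value $\theta(P)$ gives
\begin{equation}\label{eq:telescope}
\ones_j-\e^{-\theta(P)}\ones_k\in\mathcal{K},
\end{equation}
with a positive coefficient on every arc of $P$. In particular, a zero cycle is the support of a balanced flow.

If $j$ lies on a positive cycle, then $\ones_j\in\mathcal{K}$. If it lies on a negative cycle, then $-\ones_j\in\mathcal{K}$. For cycles of finite value this is \eqref{eq:telescope}, and for loops of infinite value it is the definition of $a_e$. Applying \eqref{eq:telescope} to paths, we obtain
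\[
\ones_k\in\mathcal{K}\quad(k\in A),\qquad-\ones_j\in\mathcal{K}\quad(j\in B).
\]
Now let $e\colon j\to k$ be an arc. If $j\in B$ and $k\in A$, then $-a_e\in\mathcal{K}$. If $A=[n]$, then the non-negative vector $\ones-a_e$ lies in $\mathcal{K}$. If $B=[n]$, then the non-positive vector $-\ones-a_e$ does. In each case, adding one unit on $e$ produces a balanced flow.

\emph{Necessity.} Suppose that $G(x)$ is not covered, and let $\rho\geq0$ satisfy \eqref{eq:balance}. The set $Q=[n]\setminus A$ is nonempty, no arc leaves it, and it contains no positive cycle. For $k\in Q$, let $\pi_k$ be the largest value of a path inside $Q$ that ends at $k$, the trivial path included. Then $\pi_j+\theta_e\leq\pi_k$ for every arc $e\colon j\to k$ inside $Q$. Define $u_k=\e^{\pi_k}$ on $Q$ and $u_k=0$ on $A$. There are three cases for $\langle a_e,u\rangle=\lambda_eu_j-(1-\lambda_e)u_k$.
\begin{itemize}
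\item If $j,k\in A$, it is zero.
\item If $j\in A$ and $k\in Q$, it is negative, since $e$ is not a loop and so $\lambda_e<1$.
\item If $j,k\in Q$, it is at most zero, with equality only if $\theta_e=\pi_k-\pi_j$.
\end{itemize}
Pairing \eqref{eq:balance} with $u$ gives $\tau\leq0$.

Reversing all arcs and replacing $\Lambda$ by $\ones-\Lambda$ negates every $a_e$ and every value, and exchanges $A$ with $B$. The same argument therefore gives $\tau\geq0$. Hence $\tau=0$, and $\langle a_e,u\rangle=0$ whenever $\rho_e>0$.

It follows that an arc $e\colon j\to k$ with $\rho_e>0$ and $k\in Q$ satisfies
\[
j\in Q,\qquad\theta_e=\pi_k-\pi_j,\qquad\sigma_e:=\rho_e\lambda_eu_j=\rho_e(1-\lambda_e)u_k>0.
\]
Multiplying the $k$-th coordinate of \eqref{eq:balance} by $u_k$, for each $k\in Q$, shows that $\sigma$ is an ordinary circulation on $Q$. Each arc in its support lies on a cycle within the support, and the value of that cycle telescopes to zero.

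Thus an arc with $\rho_e>0$ lies on a zero cycle or has its head in $A$. By the symmetry above, it lies on a zero cycle or has its tail in $B$. It is therefore live.
\end{proof}

\begin{remark}
Balanced flows with $\tau=0$ are generalized circulations. Their decomposition into unit-gain cycles and pairs of cycles joined by a path is classical \cite{GPT}, as is the dual theory of inequalities in two variables \cite{Shostak}. The proof above uses those ideas. The feature specific to the location problem is the free parameter $\tau$, which comes from the quotient by $\R\ones$ and accounts for the covered graphs.
\end{remark}

Let $U^+$ be the set of nodes that reach a cycle of value $\geq0$, and let $U^-$ be the set of nodes reached from a cycle of value $\leq0$.

\begin{corollary}\label{cor:criterion}
For $\Lambda\in[0,1]^m$, we have $x\in\Hull(V,\Lambda)$ if and only if
\[
U^+=[n],\qquad\text{or}\qquad U^-=[n],\qquad\text{or}\qquad U^+\cap U^-\neq\emptyset.
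\]
This can be decided with $O(mn^2+n^3)$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
If there is a zero cycle, both sides hold. Otherwise $U^+=A$ and $U^-=B$. The tail of a live arc then lies in $A\cap B$. Conversely, a node of $A\cap B$ has an outgoing arc with head in $A$, and this arc is live. Now apply Theorem~\ref{thm:criterion}(i).

For the algorithm, record the largest and smallest value on each ordered pair of nodes, in $O(mn^2)$ steps. Loops are inspected directly. In each strong component, the Bellman--Ford algorithm finds a positive cycle or returns potentials. In the second case, the zero cycles are the cycles of tight arcs. This determines $U^+$ in $O(n^3)$ steps, and $U^-$ is symmetric. Multiplying the odds $\lambda_i/(1-\lambda_i)$ avoids taking logarithms.
\end{proof}

\begin{remark}\label{rem:onesided}
Suppose that every $\lambda_i>1/2$. Then all cycles are positive and no arc is live. The graph is covered exactly when every node has an outgoing arc. By \eqref{eq:tconv}, $\Hull(V,\Lambda)=\tconv_{\min}(V)$, and by Theorem~\ref{thm:criterion}(iii), every cell in this set is a Fermat--Weber set for positive weights. The case $\Lambda=\ones$ is \cite[Theorem 1.1]{CoxCuriel}.\footnote{With the distance \eqref{eq:distance}, the min-plus hull belongs to $\Lambda=\ones$, as in \cite{CoxCuriel}. The two labels are interchanged in \cite[Section 4.1]{SabolYoshida}.} Symmetrically, the hull is $\tconv_{\max}(V)$ if every $\lambda_i<1/2$.
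\end{remark}

\section{Dependence on the Biases}\label{sec:resonance}

In this section all biases lie in $(0,1)$. Then $\theta=(\theta_1,\dots,\theta_m)$ ranges over $\R^m$, and the arcs of $G(x)$ do not depend on $\Lambda$. Write $\theta(I)=\sum_{i\in I}\theta_i$. The hyperplanes $\theta(I)=0$, for all nonempty $I\subseteq[m]$, form the \emph{resonance arrangement}; see \cite{GMP}. Let $\mathscr{A}_{m,n}$ be the subarrangement given by
\[
2\leq\#I\leq n-1.
\]
A \emph{face} of $\mathscr{A}_{m,n}$ is a maximal set on which all the corresponding signs $\sgn\theta(I)\in\{-1,0,1\}$ are constant. Faces are ordered by inclusion of their closures.

\begin{theorem}\label{thm:resonance}
Let $\Lambda,\Lambda'\in(0,1)^m$ have log-odds $\theta,\theta'$. Then $\Hull(V,\Lambda)\subseteq\Hull(V,\Lambda')$ for every $V\in(\TPT)^m$ if and only if
\begin{equation}\label{eq:signs}
\sgn\theta'(I)\in\{0,\ \sgn\theta(I)\}\qquad\text{for all }I\subseteq[m]\text{ with }2\leq\#I\leq n-1.
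\end{equation}
Hence the hull operators with biases in $(0,1)$, ordered by inclusion, are in order-reversing bijection with the faces of $\mathscr{A}_{m,n}$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:signs} and let $x\in\Hull(V,\Lambda)$. If $G(x)$ is strongly connected, it contains a cycle, so $U^+=[n]$ or $U^-=[n]$ for any biases. We may therefore assume that it is not. A loop in $E_i$ would force $N_i(x)=M_i(x)=[n]$, and so would make $G(x)$ strongly connected. A cycle through all nodes would do the same. Every cycle thus has between $2$ and $n-1$ arcs.

Consider a strong component that contains a cycle of $\theta$-value $\geq0$, and take such a cycle with the fewest arcs. Suppose that two of its arcs, $j\to k$ and $j'\to k'$, belong to the same $E_i$. Then $j\to k'$ and $j'\to k$ also belong to $E_i$. Exchanging the two pairs splits the cycle into two shorter cycles in the same component, with the same total value. One of them has value $\geq0$, a contradiction.

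The cycle therefore has value $\theta(I)$ for some $I$ with $2\leq\#I\leq n-1$. Its value under $\Lambda'$ is $\theta'(I)$, which is $\geq0$ by \eqref{eq:signs}. So $U^+$ can only grow when $\Lambda$ is replaced by $\Lambda'$. The same is true of $U^-$, and Corollary~\ref{cor:criterion} gives $x\in\Hull(V,\Lambda')$.

For the converse, relabel the sites so that $I=[k]$, where $2\leq k\leq n-1$. Set
\[
(N_i,M_i)=
\begin{cases}
\bigl(\{1,k+1,\dots,n\},\ \{2\}\bigr)&i=1,\\
\bigl(\{i\},\ \{i+1\}\bigr)&1<i<k,\\
\bigl(\{k\},\ \{1\}\bigr)&i=k,\\
\bigl(\{n\},\ \{1\}\bigr)&i>k,
\end{cases}
\]
and let $v_i=i\,(\ones_{M_i}-\ones_{N_i})$. Then $N_i(\zeros)=N_i$ and $M_i(\zeros)=M_i$. The only cycle of $G(\zeros)$ is $1\to2\to\dots\to k\to1$, and its value is $\theta(I)$. Every node reaches this cycle, and the cycle does not reach node $n$. By Corollary~\ref{cor:criterion},
\[
\zeros\in\Hull(V,\Lambda)\iff\theta(I)\geq0.
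\]
Negating the sample reverses all arcs, so $\zeros\in\Hull(-V,\Lambda)$ if and only if $\theta(I)\leq0$. Both equivalences also hold for $\Lambda'$. The assumed inclusion, applied to $V$ and $-V$, gives \eqref{eq:signs}.

Finally, \eqref{eq:signs} says that $\theta'$ lies in the closure of the face containing $\theta$.
\end{proof}

\begin{corollary}\label{cor:operators}
Let $m\geq2$, $n\geq3$ and $\Lambda\in(0,1)^m$.
\begin{enumerate}
\item[(i)] For every $V$, we have $\Hull(V,\Lambda)\subseteq\Hull(V,\frac12\ones)=\{x:G(x)\text{ has a cycle}\}$.
\item[(ii)] The hull operator is $\tconv_{\min}$ if and only if $\lambda_i+\lambda_j>1$ for all $i\neq j$. It is $\tconv_{\max}$ if and only if $\lambda_i+\lambda_j<1$ for all $i\neq j$. In every other case, some sample has a hull with nonempty interior.
\item[(iii)] For $n>m$, the number of inclusion-minimal hull operators with biases in $(0,1)$ is $2^{(1+o(1))m^2}$ as $m\to\infty$.
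\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\theta'=\zeros$ in Theorem~\ref{thm:resonance} and use Corollary~\ref{cor:criterion}.

By Remark~\ref{rem:onesided}, the operator $\tconv_{\min}$ corresponds to the face on which all signs are positive. If all pair sums $\theta_i+\theta_j$ are positive, then averaging over pairs shows that $\theta(I)>0$ whenever $\#I\geq2$. Also, $\theta_i+\theta_j$ has the sign of $\lambda_i+\lambda_j-1$. This proves the first claim of (ii), and the second is symmetric.

Any two pairs of indices are joined by a chain of overlapping pairs. In the remaining cases there are therefore an index $i$ and indices $j,l\neq i$, possibly equal, with $\theta_i+\theta_j\leq0\leq\theta_i+\theta_l$. Take $v_i=\ones_2-\ones_1$, and let the other sites be positive multiples of $\ones_1-\ones_2$. For every $x$ near $\zeros$, the nodes $1$ and $2$ carry cycles with these two values, so $U^+\cap U^-\neq\emptyset$.

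For (iii), the minimal operators correspond to the chambers of $\mathscr{A}_{m,n}$. When $n>m$, this is the resonance arrangement with its $m$ coordinate hyperplanes removed. If the resonance arrangement has $R_m$ chambers, the count lies between $2^{-m}R_m$ and $R_m$. By \cite[Theorem 1]{GMP}, $\log_2R_m\sim m^2$.
\end{proof}

Part (ii) allows one bias to lie on the opposite side of $1/2$ without changing the hull. It also gives a dichotomy when $n>m$: the hull is either always a tropical polytope, of dimension at most $m-1$, or it can have the full dimension $n-1$.

\section{Random Samples}\label{sec:random}

We now ask how many random sites are needed before the origin becomes feasible in the inverse problem.

\begin{assumption}\label{ass:random}
For each $n$, the sites are i.i.d.\ random vectors in $\R^n$ whose coordinates are exchangeable and almost surely distinct. The biases are i.i.d., are independent of the sites, and follow a law on $(0,1)$ that does not depend on $n$.
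\end{assumption}

Standard Gaussian sites are an example. Let $\theta$ now denote the log-odds of one bias, let $S_k$ be a sum of $k$ independent copies of $\theta$, and put
\[
\kappa_\pm=\inf_{s\geq0}\Ex\,\e^{\pm s\theta}.
\]
The function $s\mapsto\Ex\,\e^{s\theta}$ is convex and equals $1$ at $0$, so $\max(\kappa_+,\kappa_-)=1$. Replacing $(V,\Lambda)$ by $(-V,\ones-\Lambda)$ negates both the hull and $\theta$. We may therefore assume that
\begin{equation}\label{eq:normal}
\kappa_+=1,\qquad\text{and we write}\qquad\kappa=\kappa_-=\inf_{s\in\R}\Ex\,\e^{s\theta}.
\end{equation}
For $c>0$, let $\eta=\eta(c)$ be the smallest positive root of $\eta=\e^{-c(1-\eta)}$. This is the extinction probability of a branching process with Poisson$(c)$ offspring, and it equals $1$ for $c\leq1$. Define
\[
\mu(c)=\sum_{k\geq2}\frac{c^k}{k}\Bigl(\Prob(S_k=0)+(1-\eta^k)\,\Prob(S_k<0)\Bigr).
\]
We write ``w.h.p.'' for ``with probability tending to $1$ as $n\to\infty$''.

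\subsection{Cycles in a Random Sector Graph}

Under Assumption~\ref{ass:random}, each site contributes one arc to $G(\zeros)$. That arc is uniform among the $n(n-1)$ non-loops and has an independent value. We first let the sample size be Poisson with mean $c(n-1)$, and call the resulting graph $D=D_n(c)$. Its ordered pairs of distinct nodes carry independent Poisson$(c/n)$ numbers of arcs. We use three standard results.

First, Chernoff's bound and Cram\'er's theorem hold on $\R$ without moment assumptions \cite{CerfPetit}:
\begin{equation}\label{eq:cramer}
\Prob(\pm S_k\geq0)\leq\kappa_\pm^k,\qquad\lim_{k\to\infty}\Prob(\pm S_k\geq0)^{1/k}=\kappa_\pm.
\end{equation}

Second, consider the copies in $D$ of a fixed digraph that have some property. By the Mecke formula \cite[Theorem 4.4]{LastPenrose}, their expected number is a sum over all positions. Each term is the expected number of copies in that position, times the probability of the property when one copy with fresh values is added to $D$ there. We call the added copy \emph{planted}.

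Third, suppose that arcs are present independently with probability $p$, where $np\to c>1$, and put $\zeta=(1-\eta)^2$. Then w.h.p.\ one strong component, the \emph{giant}, has $(\zeta+o(1))n$ nodes, and all others have $o(n)$ nodes. Karp \cite{Karp} proves this for $np=c$, and the case $np\to c$ follows by sandwiching. Call a node \emph{big} if its strong component has at least $\zeta n/2$ nodes. W.h.p.\ the big nodes are those of the giant. By symmetry, for fixed $h$,
\begin{equation}\label{eq:big}
\Prob(\text{none of $h$ given nodes is big})\to(1-\zeta)^h.
\end{equation}

A cycle is \emph{$L$-spreading} if it reaches at least $L$ nodes outside itself. Let $q_{k,L}$ be the probability that $k$ ancestors in the Poisson$(c)$ branching process have at least $L$ descendants in total. Then $q_{k,L}\to1-\eta^k$ as $L\to\infty$.

\begin{lemma}\label{lem:short}
Fix $c$, $K$ and $L$. W.h.p.\ no set of at most $K+L$ nodes of $D$ spans more arcs than nodes. Sort the cycles with $k\leq K$ arcs by $k$, by their sign $\epsilon$, and by whether they are $L$-spreading. The resulting counts converge jointly to independent Poisson variables. Their means are $(c^k/k)\,\Prob(\sgn S_k=\epsilon)$, multiplied by $q_{k,L}$ for spreading cycles and by $1-q_{k,L}$ for the others.
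\end{lemma}

\begin{proof}
A fixed digraph with $a$ nodes and $b$ arcs has $O(n^{a-b})$ expected copies. Taking $b=a+1$ proves the first claim.

A joint factorial moment counts tuples of distinct cycles. If two cycles in a tuple share a node, the union of the tuple has more arcs than nodes, so such tuples contribute $O(1/n)$. For disjoint tuples, each $k$-cycle has $(1+o(1))n^k/k$ positions, with $(c/n)^k$ expected copies in each. Plant the tuple and explore forward from each cycle until $L$ further nodes are found or the search ends. Only boundedly many nodes are examined. The explorations are thus disjoint w.h.p., and they converge to independent Poisson$(c)$ branching processes stopped by the same rule. They are independent of the planted values. Each factorial moment therefore converges to the corresponding product of the stated means.
\end{proof}

\begin{lemma}\label{lem:giant}
Let $c>1$.
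\begin{enumerate}
\item[(i)] If $c\kappa_+>1$, then w.h.p.\ the giant contains a cycle of value $\geq0$. If $c\kappa_->1$, then w.h.p.\ it contains a cycle of value $\leq0$.
\item[(ii)] We have $\displaystyle\lim_{T\to\infty}\limsup_{n\to\infty}\Prob(\text{node $1$ reaches at least $T$ nodes but not the giant})=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We treat the second statement, as the first is symmetric. Fix a large $k$. Let $X$ count the $k$-cycles of value $\leq0$, and let $Y$ count those among them with no big node. By Lemma~\ref{lem:short}, $X$ converges to a Poisson variable with mean $\nu_k=c^k\,\Prob(S_k\leq0)/k$. A big node stays big when a cycle is planted, so \eqref{eq:big} gives $\limsup_n\Ex Y\leq\nu_k(1-\zeta)^k$. If $X=Y$, then $X\leq\nu_k/2$ or $Y\geq\nu_k/2$. The inequalities of Chebyshev and Markov give
\[
\limsup_{n\to\infty}\Prob(X=Y)\leq\frac4{\nu_k}+2(1-\zeta)^k.
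\]
By \eqref{eq:cramer} we have $\nu_k\to\infty$, so the bound tends to $0$ as $k\to\infty$.

(ii) Fix $h$ and explore forward from node $1$. At each step, \emph{expand} one discovered node by revealing its outgoing arcs. Stop as soon as the expanded node has at least $h$ out-neighbours that have not been expanded. At each of the first $T$ steps, the conditional probability of stopping in this way tends to $p_h=\Prob(\mathrm{Poisson}(c)\geq h)>0$. Hence the probability that node $1$ reaches at least $T$ nodes, and that no stop occurs within $T$ steps, is at most $(1-p_h)^T+o(1)$.

If a stop occurs within $T$ steps, the graph induced on the unexpanded nodes has not been examined, and it has at least $n-T$ nodes. By \eqref{eq:big} for this graph, the probability that none of the $h$ out-neighbours is big in $D$ is at most $(1-\zeta)^h+o(1)$. The upper limit in (ii) is thus at most $(1-p_h)^T+(1-\zeta)^h$. Let $T\to\infty$ and then $h\to\infty$.
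\end{proof}

\subsection{The Limiting Probability of Feasibility}

\begin{theorem}\label{thm:random}
Suppose that Assumption~\ref{ass:random} and the normalization \eqref{eq:normal} hold, and that $m/n\to c\in(0,\infty)$. Then
\[
\lim_{n\to\infty}\Prob\bigl(\zeros\in\Hull(V,\Lambda)\bigr)=
\begin{cases}
1-\e^{-\mu(c)}&\text{if }c\kappa<1,\\
1&\text{if }c\kappa>1.
\end{cases}
\]
If $\Prob(\lambda_1<1/2)$ and $\Prob(\lambda_1>1/2)$ are both positive, then $\kappa>0$ and $\mu(1/\kappa)<\infty$. In that case the limit jumps at $c=1/\kappa$.
\end{theorem}

\begin{proof}
Adding sites can only enlarge the hull. Up to $o(1)$, the probability in question therefore lies between the corresponding probabilities for $D_n(c-\varepsilon)$ and $D_n(c+\varepsilon)$. By \eqref{eq:cramer}, the series $\mu$ is continuous on $\{c:c\kappa<1\}$. It is thus enough to prove the formula for $D=D_n(c)$.

W.h.p.\ some node has no outgoing arc and some node has no incoming arc, so that neither $U^+$ nor $U^-$ is $[n]$. By Corollary~\ref{cor:criterion}, we need the limiting probability of the event
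\[
F=\{\text{a cycle of value}\leq0\text{ reaches a cycle of value}\geq0\},
\]
where the two cycles may coincide. If $c\kappa>1$, then also $c\kappa_+=c>1$. By Lemma~\ref{lem:giant}(i), the giant contains cycles of both kinds w.h.p., and $F$ holds.

Now let $c\kappa<1$ and fix $K$ and $L$. Let $Z$ count the cycles with at most $K$ arcs that are either zero, or negative and $L$-spreading. By Lemma~\ref{lem:short}, $\Prob(Z>0)\to1-\e^{-\mu_{K,L}}$, where
\[
\mu_{K,L}=\sum_{k=2}^K\frac{c^k}{k}\Bigl(\Prob(S_k=0)+q_{k,L}\,\Prob(S_k<0)\Bigr).
\]

Suppose that $F$ holds and $Z=0$, and let $\Gamma$ be a cycle of value $\leq0$ that witnesses $F$. By \eqref{eq:cramer}, a cycle of value $\leq0$ with more than $K$ arcs exists with probability at most $\sum_{k>K}(c\kappa)^k$. If $\Gamma$ has at most $K$ arcs, then it is negative and not $L$-spreading, and it reaches a second cycle. The nodes it reaches then number fewer than $K+L$ and span more arcs than nodes. By Lemma~\ref{lem:short}, this has probability $o(1)$.

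Suppose instead that $Z>0$ and $F$ fails. Then some $L$-spreading cycle with $k\leq K$ arcs reaches no cycle of value $\geq0$. Let $r_n(T)$ be the probability that node $1$ reaches at least $T$ nodes of $D$ but no cycle of value $\geq0$. A planted cycle reaches exactly the nodes that one of its $k$ nodes already reaches in $D$. If it is $L$-spreading, one of these $k$ nodes reaches at least $L/K$ nodes in $D$. The probability of the present case is therefore at most $\sum_{k\leq K}c^k\,r_n(L/K)$.

We have $\lim_T\limsup_nr_n(T)=0$. For $c\leq1$ this holds because the branching process dies out almost surely. For $c>1$ it follows from the two parts of Lemma~\ref{lem:giant}, since $\kappa_+=1$. Altogether,
\[
\limsup_{n\to\infty}\bigl|\Prob(F)-1+\e^{-\mu_{K,L}}\bigr|\leq\sum_{k>K}(c\kappa)^k+\Bigl(\sum_{k\leq K}c^k\Bigr)\limsup_{n\to\infty}r_n(L/K).
\]
Letting $L\to\infty$ and then $K\to\infty$ proves the formula.

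For the last claim, $\theta$ takes both signs. The function $s\mapsto\Ex\,\e^{-s\theta}$ on $[0,\infty)$ is positive, is lower semicontinuous, and tends to infinity. It therefore attains its infimum $\kappa>0$ at some $s$. Let $\widetilde\Prob$ be the law under which the summands of $S_k$ are i.i.d.\ with density $\e^{-s\theta}/\kappa$ relative to their original law. The Kolmogorov--Rogozin inequality \cite[Chapter 2]{Petrov} shows that a sum of $k$ i.i.d.\ non-constant variables lies in any unit interval with probability $O(k^{-1/2})$, uniformly in the interval. If $\kappa<1$, then $s>0$, and summing over unit intervals gives
\[
\kappa^{-k}\,\Prob(S_k\leq0)=\widetilde\Ex\bigl[\e^{sS_k};\,S_k\leq0\bigr]=O(k^{-1/2}).
\]
If $\kappa=1$, then $\eta(1/\kappa)=1$, and only $\Prob(S_k=0)=O(k^{-1/2})$ contributes to $\mu(1/\kappa)$. In both cases the terms of $\mu(1/\kappa)$ are $O(k^{-3/2})$. As $\mu$ is non-decreasing, the limit is at most $1-\e^{-\mu(1/\kappa)}<1$ for all $c<1/\kappa$.
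\end{proof}

\begin{remark}
Mathieu and Wilson \cite{MathieuWilson} found a jump of this kind for the minimum mean-weight cycle in a complete graph with exponential weights. It has the same cause, a Poisson count of short cycles whose mean stays finite at the threshold, and we have followed their approach to that count. In our problem a negative cycle does not suffice, since it must also reach a non-negative one. This produces the factor $1-\eta^k$.
\end{remark}

\begin{example}
Four laws for the biases show the range of behaviour.
\begin{enumerate}
\item[(a)] If all biases exceed $1/2$, then $\kappa=0$ and the limit is $0$ for every $c$. By Remark~\ref{rem:onesided} and \eqref{eq:tconv}, feasibility is the coupon collector's problem, which needs about $n\log n$ sites.
\item[(b)] If all biases equal $1/2$, then $\kappa=1$ and the limit is $1-(1-c)\e^c$ for $c<1$. This is the known probability that a sparse random digraph has a cycle; see \cite{Dovgal}. There is no jump.
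\item[(c)] Let the bias be $b$ or $1-b$ with equal probability, where $0<b<1/2$. Then $\kappa=1$, and for $c<1$,
\[
\mu(c)=\sum_{r\geq1}\frac1{2r}\binom{2r}{r}\Bigl(\frac c2\Bigr)^{2r}=\log\frac2{1+\sqrt{1-c^2}}.
\]
The limit is $\frac12\bigl(1-\sqrt{1-c^2}\bigr)$ for every such $b$. It jumps from $1/2$ to $1$ at $c=1$.
\item[(d)] Let $\theta$ be normal with mean $b>0$ and variance $1$. Then $\kappa=\e^{-b^2/2}$, and there are two transitions. The limit is $0$ for $c\leq1$, increases continuously for $1<c<\e^{b^2/2}$, and then jumps to $1$.
\end{enumerate}
\end{example}

\section{Discussion}

Feasibility of the inverse tropical Fermat--Weber problem is decided by the signs of cycles in the sector graph. For biases in $(0,1)$, the min-plus and max-plus convex hulls correspond to two opposite chambers of $\mathscr{A}_{m,n}$ when $m\geq2$ and $n\geq3$. The tropical metric corresponds to the smallest face and has the largest hull. Every other face gives a further, distinct hull operator.

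Several questions remain. Theorem~\ref{thm:criterion} allows the biases $0$ and $1$, but Theorems~\ref{thm:resonance} and~\ref{thm:random} do not. Theorem~\ref{thm:random} also leaves out the critical ratio $c\kappa=1$, and the width of the window in which the jump occurs is open. Finally, we have treated feasibility and not the cost of changing the weights. For fixed $\tau$, the constraints \eqref{eq:balance} are those of a generalized flow problem. It would be interesting to know whether this structure yields a strongly polynomial algorithm for the $\ell^1$ inverse problem of \cite{SabolYoshida}, where $\tau$ is free.

\end{document}
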